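# The Qubit–Shot Trade-off for Quantum Neural Networks with Noisy Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every gate is followed by depolarising noise of rate $\varepsilon=1-e^{-\kappa}$, the output of the $n$-block quantum neural network (QNN) of Gonon and Jacquier shrinks exponentially in $n$. We determine how much of this loss is unavoidable. We first recompile the network on $2\log_2n+1$ qubits so that its output is contracted by exactly $(1-\varepsilon)^{12\log_2n+4}$. We then optimise over all circuits: on $q\leqslant\ln n$ qubits, accuracy $n^{-1/2}$ for Fourier-integrable functions costs an output rescaling of $\exp(\Theta(\kappa qn^{1/q}))$. Logarithmically many qubits are therefore necessary and sufficient for a polynomial number of shots, while a bounded rescaling takes $n^{\Theta(\kappa)}$ qubits. The lower bounds allow any number of gates and rest on a pruning theorem for circuits with noisy gates and noiseless memory.

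## 1. Introduction

The QNN of Gonon and Jacquier [7] approximates every function with integrable Fourier transform at the Barron-type rate $n^{-1/2}$ [3]. Its output is an average of $n$ cosines, held in about $\log_2n$ qubits. Gonon, Jacquier and Mordarski [8] showed that depolarising noise multiplies this output by a factor $\alpha$. Rescaling removes the factor, at the price of $\alpha^{-2}$ times as many shots.

For noise attached to individual gates, they found that $\alpha=(1-\varepsilon)^{N_{\mathrm U}}$ exactly, where $N_{\mathrm U}=6n-2$ counts the gates of their parameterised unitary [8, Sections 3.6 and 4.4]. The shot count is then exponential in $n$. This contraction also kept their hardware experiment at $n=8$, below the range where their bound is informative. Senge [15, Section 10.30.10] reports shot bounds for the same rescaling, with a guaranteed error of order $(\ln N)^{-1/2}$ after $N$ shots.

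These results concern one architecture. Without noise, a single qubit is already universal [13], so it is also unclear what the $\log_2n$ qubits are needed for. We ask:

> *With $q$ qubits and any number of noisy gates, what is the smallest rescaling that achieves accuracy $n^{-1/2}$?*

General limits on noisy circuits [1, 4, 12] and on error mitigation [14, 16] do not answer this question, because they apply noise to every qubit in every layer. In the gate-level model of [8], a qubit suffers only when it is used, and a very long circuit may retain most of its signal.

On the constructive side, the closest idea is the bucket-brigade memory [6], where an error harms only the branches passing through it. Hann, Lee, Girvin and Jiang [10] proved that its infidelity is polylogarithmic in $n$, even with idle noise, but it uses order $n$ qubits. Their bound for variants with $O(\log n)$ qubits is again at least linear in $n$.

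**Contributions.**

1. *Exact recompilation* (Theorem 2.4). With the gate set and gate-level noise model of [8], the same function can be computed on $2\log_2n+1$ qubits with $\alpha=(1-\varepsilon)^{12\log_2n+4}$. No error correction or noise threshold is involved.
2. *Pruning* (Theorem 3.3). In any circuit, erasing all gates at distance more than $L$ from the input changes the final state by $O_\varepsilon(\sqrt q\,e^{-\kappa L/2})$, however many such gates there are.
3. *The optimal trade-off* (Theorem 4.1). We determine the logarithm of the smallest rescaling up to absolute constants, from one qubit to a small power of $n$ qubits.
4. *Shots* (Corollary 4.3). Even with arbitrary estimators, polynomially many shots suffice if and only if $q=\Omega(\ln n)$.

**Scope and limitations.** Idle qubits are noiseless. Our circuits are longer than that of [8], so they offer no gain on a device dominated by idle decoherence. There are no resets or intermediate measurements, and every shot runs the same circuit; otherwise a classical computer could do the averaging by drawing one cosine per shot. The lower bounds hold in every input dimension, but concern the worst target and input measure. A smooth target, such as an option price, may be much cheaper. We report no hardware experiments.

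**Outline.** Section 2 gives the model and the constructions. Section 3 develops the lower bounds, and Section 4 combines the two.

**Main result at a glance.** Let $R_\varepsilon(q,n)$ be the smallest output scale at which $q$ qubits achieve accuracy $n^{-1/2}$ for all targets with $L^1[\widehat f]\leqslant1$. For fixed $\varepsilon$ and large $n$, with absolute implied constants,
$$
\ln R_\varepsilon(q,n)\asymp\begin{cases}\kappa\,q\,n^{1/q},&1\leqslant q\leqslant\ln n,\\ \kappa\ln n,&\ln n\leqslant q\leqslant n^{\varepsilon/8},\end{cases}
\qquad\text{and}\qquad R_\varepsilon(q,n)\leqslant2\quad\text{for }q\geqslant n^{35\kappa}.
$$

## 2. Noise-resilient quantum neural networks

### 2.1. Notations and background

Fix $d\geqslant1$ and $\varepsilon\in(0,1)$, and write $r:=1-\varepsilon=e^{-\kappa}$, so that $\kappa\geqslant\varepsilon$. Let $\mathcal F_1$ be the set of continuous integrable $f:\mathbb R^d\to\mathbb R$ with $L^1[\widehat f]:=\int|\widehat f|\leqslant1$. The noiseless QNN with $m$ blocks and parameters $\theta=(a_i,b_i,\gamma_i)_{i\leqslant m}$ has output
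$$
f_{m,\theta}(x)=\frac1m\sum_{i=1}^m\cos\gamma_i\cos\phi_i,\qquad\phi_i:=b_i+a_i\cdot x.
$$

**Theorem 2.1** ([7, Theorem II.4 and Proposition VI.1]). *For every $f\in\mathcal F_1$, probability measure $\mu$ on $\mathbb R^d$ and $m\in\mathbb N$, some $\theta$ satisfies $\|f-f_{m,\theta}\|_{L^2(\mu)}\leqslant m^{-1/2}$.*

For a set $S$ of qubits, the *erasure* $E_S(\rho):=2^{-|S|}I_S\otimes\operatorname{Tr}_S\rho$ is an orthogonal projection for the Hilbert–Schmidt product. It satisfies $E_SE_W=E_{S\cup W}$, and $E_S(U\rho U^\dagger)=E_S\rho$ for every unitary $U$ on $S$.

**Definition 2.2.** A *gate* is either a fixed unitary on one or two qubits, or a one-qubit Pauli rotation $R_x$, $R_y$ or $R_z$ through an angle $b+a\cdot x$. We call $a$ its *weight*, and give fixed gates weight zero. A gate $U$ on the qubits $S$ acts as
$$
\rho\mapsto(1-\varepsilon)U\rho U^\dagger+\varepsilon E_S\rho.\tag{2.1}
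$$
A *circuit* applies a finite sequence of gates to $|0\rangle^{\otimes q}$ and produces a state $\rho(x)$. A *network* is a circuit together with a Hermitian operator $O$, independent of $x$. Its *output* is $\operatorname{Tr}[O\rho(x)]$ and its *scale* is $\|O\|$.

**Definition 2.3.** Let $R_\varepsilon(q,n)$ be the infimum of all $R$ such that, for every $f\in\mathcal F_1$ and every $\mu$, some $q$-qubit network of scale at most $R$ has output within $n^{-1/2}$ of $f$ in $L^2(\mu)$.

Let $N_\varepsilon(q,n)$ be the least $N$ such that, for every such $f$ and $\mu$, some $q$-qubit circuit and some measurement of $\rho(x)^{\otimes N}$, independent of $x$, give a real outcome $\xi$ with $\int\mathbb E|\xi-f(x)|^2\mu(\mathrm dx)\leqslant1/n$.

Averaging $N$ measurements of $O$ adds at most $\|O\|^2/N$ to the mean-square error. Hence
$$
N_\varepsilon(q,n)\leqslant\lceil2nR^2\rceil\qquad\text{for every }R>R_\varepsilon(q,2n).\tag{2.2}
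$$

### 2.2. An exact recompilation

We arrange the blocks in a binary tree and traverse it depth first, reusing the same qubits for both halves of each subtree. While one half runs, the signal belonging to the other half waits on an idle qubit.

**Theorem 2.4** (Polynomial contraction). *Let $m=2^k$. For every $\theta$, there is a circuit on $2k+1$ qubits, made of $14m+k-10$ Hadamard, $R_y$, $R_z$ and CNOT gates and not depending on $\varepsilon$, in which measuring $Z$ on one qubit has expectation*
$$
(1-\varepsilon)^{12k+4}f_{m,\theta}(x)\qquad\text{for all }x\in\mathbb R^d.
$$

*Proof.* We use target qubits $t_0,\dots,t_k$ and control qubits $c_1,\dots,c_k$. The sequence of height $0$ for block $i$ applies $R_y(\gamma_i)$ and then $R_z(\phi_i)$ to $t_0$. From two sequences $\mathsf C_0,\mathsf C_1$ of height $j-1$, form the sequence $\mathsf C$ of height $j$ given in time order by
$$
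\mathsf A,\ \mathsf H,\ \mathsf W_1,\ \mathsf H,\ \mathsf W_0,\ \mathsf A,\qquad\text{where }\mathsf W_l:=(\mathsf{CX},\ \mathsf C_l,\ \mathsf{CX}).
$$
Here $\mathsf H$ is the Hadamard gate on $t_j$, and $\mathsf{CX}$ is the CNOT from $t_j$ to $t_{j-1}$. The sequence $\mathsf A$ consists of $R_y(\pi/4)$ on $t_j$, the CNOT from $c_j$ to $t_j$, and $R_y(-\pi/4)$ on $t_j$. Without noise, it is a Hadamard gate controlled by $c_j$. There are twelve new gates, and each involves $t_j$.

Let $\mathcal A$ be the algebra of operators that are diagonal on the controls and trivial on the targets. Every unitary above commutes with $\mathcal A$, and every erasure preserves $\mathcal A$. The adjoint channel $\mathsf C^*$ therefore maps $\mathcal A$ into itself and preserves the normalised trace $\operatorname{tr}$.

Write $X,Y,Z$ for the Pauli operators on $t_j$, and $*$ for unspecified operators on the other qubits of $\mathsf C$. We claim that
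$$
\mathsf C^*(X)=X\otimes F+Y\otimes*+Z\otimes*,\tag{2.3}
$$
where $F\in\mathcal A$ and $\operatorname{tr}F$ is $r^{12j+2}$ times the average of $\cos\gamma_i\cos\phi_i$ over the blocks of $\mathsf C$. For $j=0$, this follows by composing two Bloch rotations.

Assume (2.3) for $\mathsf C_l$, with operator $F_l$, and ignore for now the noise of the twelve new gates. Let $X',Y',Z'$ act on $t_{j-1}$. Conjugation by $\mathsf{CX}$ exchanges $X$ and $XX'$, sends $XY'$ to $YZ'$, and sends $XZ'$ to $-YY'$. Consequently,
$$
\mathsf W_l^*(X)=X\otimes F_l+Y\otimes*,\qquad\mathsf W_l^*(Z\otimes F)=Z\otimes\mathsf C_l^*(F)\quad\text{for }F\in\mathcal A.
$$
Every step of $\mathsf W_l^*$ also commutes with conjugation by $Z$, and so preserves the form $X\otimes*+Y\otimes*$.

Now pull $X$ back through $\mathsf C$. In the sector $c_j=0$, where $\mathsf A$ is trivial,
$$
X\xrightarrow{\mathsf W_0,\,\mathsf H}Z\otimes F_0+Y\otimes*\xrightarrow{\mathsf W_1,\,\mathsf H}X\otimes\mathsf C_1^*(F_0)+Y\otimes*+Z\otimes*.
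$$
In the sector $c_j=1$,
$$
X\xrightarrow{\mathsf A,\,\mathsf W_0}Z\xrightarrow{\mathsf H,\,\mathsf W_1}X\otimes F_1+Y\otimes*\xrightarrow{\mathsf H,\,\mathsf A}X\otimes F_1+Y\otimes*.
$$
This has the form (2.3), with $\operatorname{tr}F=\frac12(\operatorname{tr}F_0+\operatorname{tr}F_1)$.

Throughout this computation, the operator has zero partial trace over $t_j$. Indeed, inside $\mathsf W_l$ every term either anticommutes with $Z$ or lies in $Z\otimes\mathcal A$, and the remaining gates act in each sector as unitaries on $t_j$. The erasure in (2.1) thus contributes nothing at any of the twelve new gates. Restoring their noise multiplies the operator by $r^{12}$, which proves the claim.

Finally, apply Hadamard gates to $t_k,c_1,\dots,c_k$, run the sequence of height $k$, apply a Hadamard gate to $t_k$ and measure it. The initial gates put each of these qubits in the state $\frac12(I+rX)$, whose diagonal is uniform, and the last gate contributes a factor $r$. By (2.3), the expectation is $r^2\operatorname{tr}F$. The gate count is $2m+12(m-1)+k+2$. ∎

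**Remark 2.5.** At $\varepsilon=0.002$, a rate simulated in [8], the two exact formulae give the following contraction factors.

| Blocks $m$ | $8$ | $32$ | $1024$ | $2^{20}$ |
|---|---|---|---|---|
| Circuit of [8] | $0.912$ | $0.684$ | $4.6\cdot10^{-6}$ | $<10^{-5000}$ |
| Theorem 2.4 | $0.923$ | $0.880$ | $0.780$ | $0.614$ |

### 2.3. Networks with fewer qubits

With fewer qubits we use a tree of larger degree and no controls. The noise itself clears the workspace.

**Proposition 2.6.** *Let $\nu\in\mathbb N$ and $\delta\in(0,1]$. In each of the following cases, every $f_{m,\theta}$ is within $\delta$, uniformly on $\mathbb R^d$, of the output of a $q$-qubit network of scale at most $R$:*

- *(a) $q\geqslant2$, $m=\nu^{q-1}$ and $R=e^{\kappa q(\nu+1)}$;*
- *(b) $q\geqslant1$, $m=\nu^q$ and $R=2\delta^{-1}e^{\kappa(q+2)(\nu+1)}$.*

*Proof.* A run of $k$ identity gates on qubit $j$ acts as $r^k\operatorname{id}+(1-r^k)E_{\{j\}}$. We may therefore use one-qubit erasures and replace them by long runs at the end, with uniform error at most $\delta/2$.

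*Coordinates.* We use the Jordan–Wigner representation familiar from matchgate circuits [11]. The operators
$$
P_j:=Y_1\cdots Y_{j-1}Z_j,\qquad P'_j:=Y_1\cdots Y_{j-1}X_j\quad(1\leqslant j\leqslant q),\qquad P_*:=Y_1\cdots Y_q
$$
anticommute pairwise. Our states have the form $2^{-q}\big(I+\sum_j(u_jP_j+v_jP'_j)+wP_*\big)$, and we regard $w$ as having index $q$. The operations we need act linearly on these coordinates:

- The unitaries $\exp(\frac\phi2P_{j+1}P_j)$ and $\exp(\frac\phi2P'_{j+1}P'_j)$ act on qubits $j,j+1$. They rotate $(u_j,u_{j+1})$ and $(v_j,v_{j+1})$, respectively, and fix all other coordinates.
- A unitary on qubit $q$ rotates $(v_q,w,u_q)$ as a Bloch vector, and erasing qubit $q$ sets this vector to zero.
- The noise of a gate on $\{j\}$ or $\{j,j+1\}$ multiplies all coordinates of index at least $j$ by $r$, and fixes the others.

*Averaging.* A *leaf of gain* $g=g(x)$ is a sequence of gates on qubit $q$ that takes $(v_q,w,u_q)=(0,0,u)$ to a vector with $v_q=gu$. For $j<q$, a *$j$-routine of gain $g$* is a sequence of the above operations on qubits $j,\dots,q$ with the following property. If initially $u_j=u$ and $u_l=0$ for $j<l<q$, then finally $v_j=gu$ and $u_l=0$ for $j\leqslant l<q$, whatever the other initial coordinates were.

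Let $\mathsf C_1,\dots,\mathsf C_\nu$ be $(j+1)$-routines, or leaves if $j=q-1$, with gains $g_1,\dots,g_\nu$. Let $\mathsf A_i$ be the rotation of $(u_j,u_{j+1})$ taking $(\sqrt{\nu-i+1},0)$ to $(\sqrt{\nu-i},1)$. Let $\mathsf B_i$ be the rotation of $(v_j,v_{j+1})$ that replaces $v_j$ by $(\sqrt{i-1}\,v_j+v_{j+1})/\sqrt i$. Run $\mathsf A_i,\mathsf C_i,\mathsf B_i$ for $i=1,\dots,\nu$. If $j=q-1$, erase qubit $q$ before each $\mathsf A_i$.

First ignore the noise of the $\mathsf A_i$ and $\mathsf B_i$. Before each $\mathsf A_i$ we have $u_{j+1}=0$, so after it $u_{j+1}=u/\sqrt\nu$. The hypothesis of $\mathsf C_i$ then holds, and it returns $v_{j+1}=g_iu/\sqrt\nu$. Since $\mathsf B_1$ overwrites $v_j$, induction shows that after round $i$,
$$
u_j=u\sqrt{\frac{\nu-i}\nu},\qquad v_j=\frac{u}{\sqrt{\nu i}}\sum_{l\leqslant i}g_l.
$$
We obtain a $j$-routine whose gain is the average of the $g_i$.

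The noise of each new gate multiplies all coordinates of index at least $j$, and hence the gain, by $r$. There are $2\nu$ new gates when $j=q-1$. When $j<q-1$, we merge $\mathsf B_i$ and $\mathsf A_{i+1}$ into one gate, leaving $\nu+1$.

Erasing qubits $2,\dots,q$ at the start gives $u_1=1$, with all other coordinates zero. Thus, for $q\geqslant2$ and any $\nu^{q-1}$ leaves, there is a circuit with
$$
\langle X_1\rangle=v_1=r^{(q-2)(\nu+1)+2\nu}\times(\text{average gain of the leaves}).\tag{2.4}
$$
For $q=1$, we run a single leaf and $\langle X_1\rangle$ is its gain.

*Leaves.* The gates $R_y(\pi/2-\gamma_i)$, $R_z(\phi_i)$ form a leaf of gain $r^2\cos\gamma_i\cos\phi_i$. Rescaling (2.4) proves (a).

For (b), set $\eta:=\delta/2$ and put $\nu$ blocks in each leaf, using
$$
\prod_{i=1}^\nu R_z(\phi_i)\,R_y\Big(\frac\eta\nu\cos\gamma_i\Big)\,R_z(-\phi_i).
$$
Merging adjacent $R_z$ rotations leaves $2\nu+1$ gates. The Bloch rotation is $\prod_i\exp(\frac\eta\nu\cos\gamma_i\,G_i)$, where $\|G_i\|=1$ and $G_i$ maps $(0,0,1)$ to $(\cos\phi_i,\sin\phi_i,0)$. Its terms of order at least two have total norm at most $e^\eta-1-\eta\leqslant\eta^2$. The gain divided by $\eta r^{2\nu+1}$ is therefore within $\eta$ of $\frac1\nu\sum_i\cos\gamma_i\cos\phi_i$. Rescaling proves (b). ∎

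## 3. Limits of circuits with noisy gates

### 3.1. Paths and levels

A *path* follows a wire from the input of a circuit to its output. At each gate that it meets, it may continue on any qubit of that gate. Its *length* is the number of gates met.

The *level* $\ell_t$ of gate $t$ is its distance from the input along such paths. Equivalently, all qubits start with label $0$; a gate on $S$ has level one more than the smallest label in $S$, and this level becomes the label of every qubit in $S$.

**Lemma 3.1.** *In a circuit on $q$ qubits, for all integers $L,K\geqslant0$:*

- *(a) at most $\min\{\binom{L+q}q,\,q2^L\}$ gates have level at most $L$;*
- *(b) at most $(K/q+3)^q-1$ gates lie on paths of length at most $K$.*

*Proof.* (a) Give a qubit with label $\ell$ the budget $(L-\ell)_+$. A gate of level above $L$ changes no budget. For any other gate, the largest budget $\beta$ among its qubits is positive, and the budgets of its qubits are all replaced by $\beta-1$. The decreasingly sorted list of budgets then drops in lexicographic order, and there are $\binom{L+q}q$ such lists. Moreover, the sum of $2^{\text{budget}}-1$ over all qubits drops by at least one.

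(b) Let $M(q,K)$ be the supremum of this count over all circuits. Clearly $M(1,K)\leqslant K$. For $q\geqslant2$, cut the circuit into $s$ consecutive segments, closing a segment as soon as it has touched every qubit. Only the last segment may remain open. Every path meets every closed segment, so we may assume $s\leqslant K+1$.

Removing the last gate of each closed segment leaves $s$ circuits, each on at most $q-1$ qubits. A path through one of them meets at least $s-2$ other segments. The count is thus at most $s\big(1+M(q-1,K-s+2)\big)$. By induction and the arithmetic–geometric mean inequality, one plus this quantity is at most
$$
(s+1)\Big(\frac{K-s+2}{q-1}+3\Big)^{q-1}\leqslant\Big(\frac Kq+3\Big)^q.\qquad∎
$$

The binomial coefficient in (a) also governs the trade-off between memory and recomputation in checkpointing [9].

### 3.2. Entropy production and pruning

When all qubits are noisy at every step, the entropy deficit decays exponentially in time [1]. The next lemma replaces time by level. Its proof tracks the relative entropy to a partially erased state, a quantity also used in [12] for layered noise.

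Fix $x$, and allow gate $t\in\{1,\dots,T\}$, a unitary $U_t$ on $S_t$, its own noise rate $\varepsilon_t\in[\varepsilon,1]$. Write
$$
\sigma_t:=U_t\rho_{t-1}U_t^\dagger,\qquad\tau_t:=E_{S_t}\rho_{t-1},\qquad\rho_t:=(1-\varepsilon_t)\sigma_t+\varepsilon_t\tau_t,
$$
so that $E_{S_t}\sigma_t=E_{S_t}\rho_t=\tau_t$. Let $H$ and $D$ denote von Neumann and relative entropy, in nats, and set
$$
G(\rho,W):=H(E_W\rho)-H(\rho)=D(\rho\|E_W\rho)\geqslant0.
$$
By concavity of $H$, the entropy produced by gate $t$ satisfies
$$
e_t:=H(\rho_t)-H(\rho_{t-1})\geqslant\varepsilon_tD(\sigma_t\|\tau_t).\tag{3.1}
$$

**Lemma 3.2.** *For every integer $L\geqslant0$, we have $\Sigma_L:=\sum_{t:\,\ell_t>L}e_t\leqslant qr^L$.*

*Proof.* The definition gives the chain rule $G(\rho,S\cup W)=G(\rho,S)+G(E_S\rho,W)$. In particular, $G(\rho,W)$ increases with $W$. By data processing, it does not increase under a channel that commutes with $E_W$.

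Fix $L\geqslant1$. Let $W_t$ be the set of qubits with label at least $L$ after gate $t$, and put $\Gamma_t:=G(\rho_t,W_t)$. Then $\Gamma_0=0$. There are three cases.

- If $\ell_t<L$, then $W_t=W_{t-1}\setminus S_t$. The gate acts outside $W_t$, so $\Gamma_t\leqslant G(\rho_{t-1},W_t)\leqslant\Gamma_{t-1}$.
- If $\ell_t>L$, then $S_t\subseteq W_{t-1}=W_t$. The erased state does not change, so $\Gamma_t=\Gamma_{t-1}-e_t$.
- If $\ell_t=L$, then $W_t=W_{t-1}\cup S_t$. The chain rule, data processing and (3.1) give
$$
\Gamma_t=G(\rho_t,S_t)+G(\tau_t,W_{t-1})\leqslant D(\sigma_t\|\tau_t)-e_t+\Gamma_{t-1}\leqslant\frac r\varepsilon e_t+\Gamma_{t-1}.
$$

Summing yields $0\leqslant\Gamma_T\leqslant\frac r\varepsilon(\Sigma_{L-1}-\Sigma_L)-\Sigma_L$, that is, $\Sigma_L\leqslant r\Sigma_{L-1}$. Finally, $\Sigma_0\leqslant q\ln2\leqslant q$. ∎

A small total entropy production does not immediately imply a small total effect, since Pinsker's inequality only gives a sum of terms $\sqrt{e_t}$. We pair each term with an increment of the second moment of the observable. These increments also have a bounded sum.

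**Theorem 3.3** (Pruning). *Let $\rho$ be the final state of a circuit on $q$ qubits. Let $\rho^{(L)}$ be the final state when every gate of level above $L$ is replaced by the erasure of its qubits. Then*
$$
\big\|\rho-\rho^{(L)}\big\|_1\leqslant\sqrt{2q}\,\ln(4/\varepsilon)\,e^{-\kappa L/2}.
$$

*Proof.* Fix a Hermitian $O$ with $\|O\|\leqslant1$. For $s\in[\varepsilon,1]$, set $\varepsilon_t=s$ if $\ell_t>L$ and $\varepsilon_t=\varepsilon$ otherwise. The function $F(s):=\operatorname{Tr}[O\rho_T]$ is a polynomial, and we must bound $|F(1)-F(\varepsilon)|$.

Let $O_t$ be $O$ pulled back through gates $T,\dots,t+1$. Write $O_t=A_t+B_t$ with $A_t:=E_{S_t}O_t$. Since $A_t$ has the same expectation in $\sigma_t$ and $\tau_t$,
$$
F'(s)=\sum_{t:\,\ell_t>L}\operatorname{Tr}[B_t(\tau_t-\sigma_t)].
$$

Put $V_t:=\operatorname{Tr}[\rho_tO_t^2]\in[0,1]$. We have $O_{t-1}=U_t^\dagger\big(A_t+(1-\varepsilon_t)B_t\big)U_t$. Since $E_{S_t}(A_tB_t)=E_{S_t}(B_tA_t)=0$, we also have $\operatorname{Tr}[\tau_tO_t^2]=\operatorname{Tr}[\sigma_tA_t^2]+\operatorname{Tr}[\tau_tB_t^2]$. Expanding the squares gives
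$$
V_t-V_{t-1}=\varepsilon_t(1-\varepsilon_t)\operatorname{Tr}[\sigma_tB_t^2]+\varepsilon_t\operatorname{Tr}[\tau_tB_t^2]\geqslant\varepsilon_t(1-\varepsilon_t)\operatorname{Tr}[(\sigma_t+\tau_t)B_t^2].\tag{3.2}
$$
These increments are non-negative and sum to at most one.

Let $\pi$ and $\pi'$ be the laws of a measurement of $B_t$ in the states $\sigma_t$ and $\tau_t$. The classical inequality $\sum_y(\sqrt{\pi_y}-\sqrt{\pi'_y})^2\leqslant D(\pi\|\pi')$, Cauchy–Schwarz and data processing give
$$
\big|\operatorname{Tr}[B_t(\tau_t-\sigma_t)]\big|^2\leqslant\sum_y\Big(\sqrt{\pi_y}-\sqrt{\pi'_y}\Big)^2\sum_yy^2\Big(\sqrt{\pi_y}+\sqrt{\pi'_y}\Big)^2\leqslant2D(\sigma_t\|\tau_t)\operatorname{Tr}[(\sigma_t+\tau_t)B_t^2].
$$
For $\ell_t>L$ and $s<1$, this is at most $2e_t(V_t-V_{t-1})/(s^2(1-s))$, by (3.1) and (3.2). Cauchy–Schwarz over $t$ and Lemma 3.2 now yield
$$
|F'(s)|\leqslant\frac{\sqrt{2qr^L}}{s\sqrt{1-s}}.
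$$
The theorem follows from $\int_\varepsilon^1\frac{\mathrm ds}{s\sqrt{1-s}}=\ln\frac{(1+\sqrt r)^2}\varepsilon\leqslant\ln\frac4\varepsilon$. ∎

**Remark 3.4.** The proof works for any initial state and for unitaries on any number of qubits. For one- and two-qubit gates and fixed $\varepsilon$, Lemma 3.1(a) then shows that, up to error $\delta$, all but $\operatorname{poly}(q/\delta)$ gates of any circuit can be replaced by erasures.

### 3.3. Pauli expansion

For a finite sum $h(x)=\sum_ac_ae^{\mathrm ia\cdot x}$ over distinct real frequencies, let $\|h\|_A:=\sum_a|c_a|$. This norm is submultiplicative. We need a uniform version of the Pauli-path truncation of [2, 5].

**Lemma 3.5.** *Let $g$ be the output of a $q$-qubit network of scale at most one, in which some gates may be replaced by erasures. For each integer $K\geqslant0$, there is a trigonometric polynomial $g_{\leqslant K}$ with*
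$$
\|g-g_{\leqslant K}\|_\infty\leqslant2^{q/2}r^K/\varepsilon,\qquad\|g_{\leqslant K}\|_A\leqslant2^{q+4K}.
$$
*Its frequencies are combinations, with coefficients in $\{-1,0,1\}$, of the weights of gates lying on paths of length at most $K$.*

*Proof.* The channel (2.1) equals $E_S+r\,\mathcal U(\operatorname{id}-E_S)$, where $\mathcal U$ is conjugation by $U$. Replace $r$ by a complex variable $z$, and expand the output as $\sum_kz^kg_k(x)$. For $|z|\leqslant1$, every gate is a Hilbert–Schmidt contraction, so the output has modulus at most $2^{q/2}$. Cauchy's estimate gives $\|g_k\|_\infty\leqslant2^{q/2}$. The first bound follows with $g_{\leqslant K}:=\sum_{k\leqslant K}r^kg_k$.

Now expand the initial state as $2^{-q}\sum_{P\in\{I,Z\}^{\otimes q}}P$, and follow each Pauli string through the circuit. A gate fixes any string that is trivial on its qubits. Otherwise we say that it *hits* the string. A hit by an erasure gives zero. Any other hit gives $z$ times a combination of at most $15$ strings, which are unchanged outside the gate and non-trivial on it. Each coefficient is a constant of modulus at most one or, up to sign, the sine or cosine of the gate angle.

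The current string determines the next gate to hit it. There are therefore at most $2^q15^k$ histories with $k$ hits. Each contributes a term of $A$-norm at most one to $g_k$, because $|2^{-q}\operatorname{Tr}[OP]|\leqslant1$. The second bound follows from $\sum_{k\leqslant K}15^k\leqslant16^K$.

Finally, start at any hit and follow non-identity letters backwards to the input and forwards to the output. This traces a path meeting only hits of the same history, so its length is at most $k$. ∎

### 3.4. A hard target

It suffices to treat $d=1$. For larger $d$, support $\mu$ on the first axis and multiply the target by a Gaussian in the other coordinates.

Let $\mu_*$ be the Fejér law, with characteristic function $\varphi(a)=(1-2|a|)_+$. For $n\geqslant256$, set
$$
p:=\lfloor n/128\rfloor,\qquad B:=\lceil e^{\kappa n}\rceil,\qquad\Omega:=2p(pB)^p,\qquad f_*(x):=\frac1p\sum_{j=1}^p\cos(\Omega^jx).
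$$
By dominated convergence, we can choose $\varsigma$ so that $f_n(x):=f_*(x)e^{-x^2/\varsigma^2}$ satisfies $\|f_n-f_*\|_{L^2(\mu_*)}\leqslant n^{-1/2}$. The Fourier transform of $f_n$ is non-negative with integral $f_n(0)=1$, so $f_n\in\mathcal F_1$. For $J\subseteq\{1,\dots,p\}$, define
$$
\Lambda_J(h):=\int h(x)\sum_{j\in J}\cos(\Omega^jx)\,\mu_*(\mathrm dx).
$$

**Lemma 3.6.**

- *(a) We have $|\Lambda_J(h)|\leqslant\sqrt{p/2}\,\|h\|_{L^2(\mu_*)}$. If $|J|\geqslant p/2$ and $\|g-f_n\|_{L^2(\mu_*)}\leqslant n^{-1/2}$, then $\Lambda_J(g)\geqslant1/8$.*
- *(b) For every $M\leqslant p/2$ and $a\in\mathbb R^M$, there is $J$ with $|J|\geqslant p/2$ such that $\Lambda_J(e^{\mathrm i(k\cdot a)x})=0$ for all $k\in\{-B,\dots,B\}^M$.*
- *(c) If $\|h\|_\infty\leqslant\eta$ and $\|h\|_A\leqslant2^\Delta\eta$ for some $\Delta\in\mathbb N$, then $|\Lambda_J(h)|\leqslant2\Delta\eta$.*

*Proof.* (a) Since $\varphi$ vanishes at non-zero integers, the functions $\cos(\Omega^jx)$ are orthogonal, with squared norm $1/2$. This gives the first bound and $\Lambda_J(f_*)=|J|/(2p)$. Hence $\Lambda_J(g)\geqslant\frac14-2\sqrt{p/(2n)}\geqslant\frac18$.

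(b) Call $j$ *seen* if $|k^{(j)}\cdot a-\Omega^j|<1/2$ for some $k^{(j)}\in\{-B,\dots,B\}^M$. By the support of $\varphi$, the set $J$ of unseen indices has the vanishing property. It remains to show that at most $M$ indices are seen.

Otherwise the vectors $k^{(j)}$ are linearly dependent. Cramer's rule gives a non-trivial integer relation $\sum_jc_jk^{(j)}=0$ with $|c_j|\leqslant M!\,B^M\leqslant(pB)^p$. Then $\sum_j|c_j|\leqslant\Omega/2$, and so $|\sum_jc_j\Omega^j|\leqslant\Omega/4$. But if $l$ is the largest index with $c_l\neq0$, this sum has modulus at least $\Omega^l-\frac\Omega2\Omega^{l-1}\geqslant\Omega/2$, a contradiction.

(c) Integrate $h$ against a Riesz product:
$$
\psi(z):=\int h(x)\prod_{j\in J}\big(1+z\cos(\Omega^jx)\big)\mu_*(\mathrm dx).
$$
This is a polynomial with $\psi'(0)=\Lambda_J(h)$. The product expands into terms $(z/2)^{\sum_j|s_j|}e^{\mathrm ix\sum_js_j\Omega^j}$, with $s\in\{-1,0,1\}^J$, whose frequencies are distinct integers.

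For $z\in[-1,1]$, the product is a probability density with respect to $\mu_*$, so $|\psi(z)|\leqslant\eta$. For any real $a$, at most one of its terms has non-zero integral against $e^{\mathrm iax}$. Hence $|\psi(z)|\leqslant\|h\|_A$ for complex $|z|\leqslant2$, and the $k$-th coefficient of $\psi$ has modulus at most $2^{\Delta-k}\eta$.

The truncation of $\psi$ at degree $\Delta$ is thus bounded by $2\eta$ on $[-1,1]$. Bernstein's inequality gives $|\psi'(0)|\leqslant2\Delta\eta$. ∎

Part (c) matters when $q$ is logarithmic. The pruning error is then only a small negative power of $n$, and the factor $\sqrt p$ in (a) would make it useless.

**Proposition 3.7.** *For all sufficiently large $n$, depending only on $\varepsilon$, the following holds. Let $L$ be an integer with $\ln n\leqslant L\leqslant n$, and let $Nq\leqslant e^{\kappa L/8}$. Suppose that a $q$-qubit circuit has at most $p/2$ gates of level at most $L$. If $\operatorname{Tr}[O\rho(x)^{\otimes N}]$ is within $n^{-1/2}$ of $f_n$ in $L^2(\mu_*)$, then $\|O\|\geqslant e^{\kappa L/4}$.*

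*Proof.* View the $N$ copies as one circuit on $Q:=Nq$ qubits; this changes no levels. Let $g$ be its output for $O/\|O\|$, and let $\widetilde g$ be the output after pruning at level $L$. By Theorem 3.3,
$$
\|g-\widetilde g\|_\infty\leqslant\eta:=\sqrt{2Q}\,\ln(4/\varepsilon)\,e^{-\kappa L/2}.
$$
The frequencies of $\widetilde g$ are integer combinations of at most $p/2$ weights, with coefficients bounded by $N\leqslant B$. Lemma 3.6(a,b) provides $J$ with $\Lambda_J(\widetilde g)=0$ and $\Lambda_J(g)\geqslant1/(8\|O\|)$.

Let $K$ be the least integer with $2^{Q/2}r^K/\varepsilon\leqslant e^{-\kappa L/2}/\sqrt p$. Since $\ln p\leqslant L$, we have $K=O_\varepsilon(Q+L)$. By Lemma 3.5, the function $h:=g_{\leqslant K}-\widetilde g_{\leqslant K}$ satisfies
$$
\|g-\widetilde g-h\|_\infty\leqslant2\eta/\sqrt p,\qquad\|h\|_\infty\leqslant3\eta,\qquad\|h\|_A\leqslant2^{Q+4K+1}\leqslant2^\Delta\eta,
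$$
where $\Delta:=Q+4K+1+\lceil\kappa L\rceil=O_\varepsilon(QL)$. Lemma 3.6(a,c) then gives
$$
\frac1{8\|O\|}\leqslant\Lambda_J(g-\widetilde g)\leqslant(6\Delta+2)\eta=O_\varepsilon\big(Q^{3/2}Le^{-\kappa L/2}\big)=O_\varepsilon\big(Le^{-5\kappa L/16}\big).
$$
Since $5/16>1/4$ and $L\geqslant\ln n$, the claim follows for large $n$. ∎

## 4. The optimal trade-off

Define
$$
\Phi(q,n):=\min_{s\in[1,q]}s\,n^{1/s}=\begin{cases}q\,n^{1/q},&q\leqslant\ln n,\\ e\ln n,&q\geqslant\ln n.\end{cases}
$$

**Theorem 4.1** (Qubits against output scale). *There are absolute constants $c,C>0$ such that, for every $d\geqslant1$ and $\varepsilon\in(0,1)$:*

*(i) for $n\geqslant n_0(\varepsilon)$ and $1\leqslant q\leqslant n^{\varepsilon/8}$,*
$$
c\,\kappa\,\Phi(q,n)\leqslant\ln R_\varepsilon(q,n)\leqslant C\,\kappa\,\Phi(q,n);
$$

*(ii) for $n\geqslant n_0(\varepsilon)$ and $q\geqslant n^{35\kappa}$, we have $R_\varepsilon(q,n)\leqslant2$;*

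*(iii) for each fixed $q$ and $n\geqslant n_1(q,\varepsilon)$,*
$$
\kappa\,q\,(n/300)^{1/q}\leqslant\ln R_\varepsilon(q,n)\leqslant\kappa\,q\,(15n)^{1/q}.
$$

*Proof. Upper bounds in (i) and (iii).* Apply Theorem 2.1 and Proposition 2.6 with $\delta=1/(4\sqrt n)$ and the least $\nu$ for which $m\geqslant2n$. The total error is below $n^{-1/2}$, so
$$
\ln R_\varepsilon(q,n)\leqslant\kappa q\big((2n)^{1/(q-1)}+2\big)\qquad(q\geqslant2),\tag{4.1}
$$
$$
\ln R_\varepsilon(q,n)\leqslant\kappa(q+2)\big((2n)^{1/q}+2\big)+\ln(8\sqrt n).\tag{4.2}
$$
Since $2(1+2/q)^q\leqslant2e^2<15$, inequality (4.2) gives the upper bound in (iii).

Let $q\leqslant\ln n$. If $q(q-1)\geqslant\ln(2n)$, then $(2n)^{1/(q-1)}\leqslant e(2n)^{1/q}$, and (4.1) gives the upper bound in (i). Otherwise $q\leqslant1+\sqrt{\ln(2n)}$, so $\kappa n^{1/q}\geqslant\ln(8\sqrt n)$ for large $n$, and (4.2) gives it. For $q>\ln n$, use only $\lfloor\ln n\rfloor$ qubits.

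*Lower bound in (i).* Write $\Phi=\Phi(q,n)$ and set
$$
L:=\big\lceil\max\{\ln n,\ \Phi/4000\}\big\rceil\leqslant n.\tag{4.3}
$$
If $\Phi\leqslant4000\ln n$, then $q2^L\leqslant2n^{1/8+\ln2}\leqslant p/2$ for large $n$. Otherwise $q\leqslant\ln n<\Phi/4000$, so $L+q\leqslant3\Phi/4000$ and
$$
\binom{L+q}q\leqslant\Big(\frac{e(L+q)}q\Big)^q\leqslant\Big(\frac{3e}{4000}\Big)^qn\leqslant\frac p2.
$$
In both cases, Lemma 3.1(a) shows that every $q$-qubit circuit has at most $p/2$ gates of level at most $L$. Since $q\leqslant n^{\varepsilon/8}\leqslant e^{\kappa L/8}$, Proposition 3.7 with $N=1$ gives $\ln R_\varepsilon(q,n)\geqslant\kappa L/4$.

*Lower bound in (iii).* Suppose that a network of scale $R$ has output $Rg$ within $n^{-1/2}$ of $f_n$ in $L^2(\mu_*)$. Put $K:=\lfloor q((p/2)^{1/q}-3)\rfloor$. Lemmas 3.1(b), 3.5 and 3.6(b) provide $J$ with $|J|\geqslant p/2$ and $\Lambda_J(g_{\leqslant K})=0$. Lemma 3.6(a) gives
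$$
\frac18\leqslant R\,\Lambda_J(g-g_{\leqslant K})\leqslant R\sqrt p\,2^{q/2}r^K/\varepsilon.
$$
Thus $\ln R\geqslant\kappa q(p/2)^{1/q}-O_{q,\varepsilon}(\ln n)$. The claim follows because $p/2\sim n/256$.

*Part (ii).* Take a power of two $m\in[4n,8n)$ and $\theta$ from Theorem 2.1. Put $R_0:=r^{-12\log_2m-4}$, and run $k:=\lceil2R_0^2\ln(4R_0\sqrt n)\rceil$ copies of the circuit of Theorem 2.4 side by side. Their rescaled outcomes are independent, take the values $\pm R_0$ and have mean $f_{m,\theta}(x)\in[-1,1]$.

Let $O$ be their average, clipped to $[-2,2]$. By Hoeffding's inequality, clipping changes the expectation by at most $2R_0e^{-k/(2R_0^2)}\leqslant1/(2\sqrt n)$. The total error is at most $n^{-1/2}$. The number of qubits is $O_\varepsilon(n^{24\kappa/\ln2}\ln^2n)$, and $24/\ln2<35$. ∎

**Remark 4.2.** By (i), no compilation of the $n$-block QNN on at most $n^{\varepsilon/8}$ qubits can guarantee a contraction factor larger than $n^{-c\kappa}$. Theorem 2.4 is therefore optimal up to the constant in its exponent.

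By (iii), for fixed $q$ and large scale $R$, the best guaranteed error is of order $(\kappa q/\ln R)^{q/2}$, with absolute constants. The rate $(\kappa/\ln R)^{1/2}$ guaranteed by the original circuit is already available on one qubit.

The lower bound also survives when the rescaled sample mean is replaced by any other estimator.

**Corollary 4.3** (Qubits against shots). *There are absolute constants $c,C>0$ such that, for $n\geqslant n_0(\varepsilon)$ and $q\leqslant n^{\varepsilon/16}$,*
$$
e^{c\kappa\Phi(q,n)}\leqslant N_\varepsilon(q,n)\leqslant n\,e^{C\kappa\Phi(q,n)}.
$$
*In particular, for fixed $\varepsilon$, the number of shots $N_\varepsilon(q_n,n)$ is polynomially bounded in $n$ if and only if $q_n=\Omega(\ln n)$.*

*Proof.* The upper bound follows from (2.2), Theorem 4.1(i) and $\Phi(q,2n)\leqslant2\Phi(q,n)$.

For the lower bound, take an $N$-shot estimator for $f_n$ and $\mu_*$. Since $|f_n|\leqslant1$, clipping it to $[-1,1]$ does not increase its error. Its mean is then $\operatorname{Tr}[O\rho(x)^{\otimes N}]$ with $\|O\|\leqslant1$, and by Jensen's inequality this mean is within $n^{-1/2}$ of $f_n$. With $L$ as in (4.3), Proposition 3.7 forces $Nq>e^{\kappa L/8}$. Since $q\leqslant e^{\kappa L/16}$, we obtain $N>e^{\kappa L/16}$.

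Finally, $N_\varepsilon$ is non-increasing in $q$, and $\Phi(q,n)/\ln n=e^u/u$ when $u:=(\ln n)/q\geqslant1$. This ratio is bounded exactly when $u$ is. ∎

**Remark 4.4.** For $q=1$, Proposition 2.6(b) uses no erasure and remains valid at $\varepsilon=0$. One noiseless qubit thus achieves accuracy $n^{-1/2}$ with $O(n^2)$ shots. The need for logarithmically many qubits is caused by the noise, and appears at every positive rate.

## 5. Conclusion and outlook

Under gate-level depolarising noise, the exponential contraction of the Gonon–Jacquier network comes from its compilation. On $q\leqslant\ln n$ qubits, the unavoidable rescaling is $\exp(\Theta(\kappa qn^{1/q}))$, and it becomes polynomial exactly at logarithmic width. Removing the remaining power of $n$ requires $n^{\Theta(\kappa)}$ qubits.

We have not determined the best constant in the exponent at logarithmic width, nor the behaviour for $n^{\varepsilon/8}<q<n^{35\kappa}$. It would also be useful to know the trade-off for smooth targets and for devices whose idle error is positive but much smaller than their gate error. Theorem 2.4 needs eleven qubits for $32$ blocks, so it can be tested on present hardware.
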